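\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ifit}{\mathcal{I}_{\mathrm{fit}}}
\newcommand{\Ical}{\mathcal{I}_{\mathrm{cal}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\covered}{Y_{T+1}\in\widehat{C}(X_{T+1})}

\title{A Short Proof of Coverage for the Multivariate Kernel Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Conformal regions built from the Multivariate Kernel Score (MKS) of Meyer and Xu are marginally valid, and their conditional coverage approaches the nominal level at a dimension-free rate. We give a short, self-contained proof of this theorem under the original assumptions. The proof counts the calibration scores that fall below the test score, and needs concentration for only two sample means. It uses neither uniform convergence of empirical distribution functions nor effective rank bounds for covariance operators. The resulting guarantee is also sharper: the rate is raised to the power $4/3$, and the effective rank disappears from the constant. The same count, combined with Chebyshev's inequality, proves the guarantee under $\alpha$-mixing and removes its logarithmic factor.
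\end{abstract}

\section{Introduction}

Conformal prediction turns a point predictor into a region that contains the response with probability at least $1-\alpha$, provided the data are exchangeable \cite{vovk2005, lei2018}. This probability is an average over the test input. A guarantee conditional on the input requires more structure \cite{barber2021}, such as additive noise independent of the input together with an accurate predictor. For multivariate responses, the shape of the region is often estimated as well, and its error must also be controlled.

Meyer and Xu~\cite{meyer2026} learn this shape with the Multivariate Kernel Score (MKS), a regularized Mahalanobis distance in a reproducing kernel Hilbert space (RKHS). Their main theorem \cite[Theorem~3.4, with explicit rates in Theorem~B.13]{meyer2026} gives marginal validity and a polynomial rate for conditional coverage. Their proof, the only one we know of, adapts the analysis of ellipsoidal regions by Xu et al.~\cite{xu2024} and has two parts. The first telescopes the score error into three terms, which are bounded using McDiarmid's inequality, a resolvent identity, and the covariance theorem of Koltchinskii and Lounici~\cite{koltchinskii2017}. The second compares two empirical distribution functions with each other and with their limit, uniformly over the real line. It relies on the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, or on a maximal inequality of Rio~\cite{rio2017} in the dependent case.

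We show that both parts can be done with less. The estimated and population scores are maxima of nearby functions over the same ball, so they can be compared in one step. Coverage is decided by the rank of the test score, and two counts at deterministic levels suffice to locate this rank. What remains random is one sample mean on each fold of the calibration data.

The paper makes three contributions. (1) We prove the coverage theorem from two short propositions (Propositions~\ref{prop:score} and~\ref{prop:oracle}) and McDiarmid's inequality. (2) The proof improves the conditional rate to its $4/3$ power, with a constant that does not involve the covariance operator (Theorem~\ref{thm:coverage}). (3) The same two propositions give a sharper guarantee under $\alpha$-mixing from a variance bound alone (Theorem~\ref{thm:mixing} in Appendix~\ref{sec:mixing}).

\section{Background}

\paragraph{Split conformal prediction.}

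Let $Y_t=f(X_t)+\varepsilon_t\in\mathbb{R}^d$, where $t=1,\dots,T$ indexes the calibration data and $t=T+1$ the test point. A fitted model $\hat f$ has residuals $\hat\varepsilon_t=Y_t-\hat f(X_t)$. Fix two folds $\Ifit,\Ical\subseteq\{1,\dots,T\}$ of sizes $m,n\ge2$, and write $N=\min(m,n)$ and $p=1-\alpha\in(0,1)$. The folds may overlap unless we say otherwise. This covers both the two halves used in \cite[Algorithm~1]{meyer2026} and the choice $\Ifit=\Ical=\{1,\dots,T\}$ analyzed in \cite[Appendix~B]{meyer2026}.

A score function $\hat e$ is built from the residuals in $\Ifit$, and we set $\hat e_t=\hat e(\hat\varepsilon_t)$. Let $\hat q$ be the $\lceil p(n+1)\rceil$-th smallest of $\{\hat e_t\}_{t\in\Ical}$, with $\hat q=\infty$ if this index is $n+1$. The prediction region is $\widehat C(x)=\{y:\hat e(y-\hat f(x))\le\hat q\}$. A number is at most the $j$-th smallest score exactly when fewer than $j$ scores lie strictly below it, so
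\begin{equation}
\covered\iff R<p(n+1),\qquad\text{where } R=\#\{t\in\Ical:\hat e_t<\hat e_{T+1}\}.
\label{eq:rank}
\end{equation}

\paragraph{Comparison with an oracle.}

Like the original proof, ours compares the estimated scores with the scores of an oracle that knows the model. Chernozhukov et al.~\cite{chernozhukov2018} make such a comparison through uniform bounds on empirical distribution functions, and this route is followed in \cite{xu2023, xu2024, meyer2026}. Our count combines two other known devices. Sesia and Cand\`es~\cite{sesia2020}, building on Lei et al.~\cite{lei2018}, set aside the points whose error exceeds the cube root of the mean squared error; this cutoff is the source of our exponent $2/3$. Oliveira et al.~\cite{oliveira2022} analyze split conformal prediction through concentration at individual thresholds.

\paragraph{Kernel covariance operators.}

Variational descriptions of Mahalanobis-type scores are classical. Kernel versions appear in the work of Pauwels et al.~\cite{pauwels2018} on Christoffel functions and of Zozoulenko et al.~\cite{zozoulenko2024} on variance norms; the latter also prove consistency of a regularized empirical distance. Applying McDiarmid's inequality to a second moment in Hilbert--Schmidt norm is standard in the analysis of kernel PCA \cite{shawetaylor2003, zwald2005}. None of these tools is new. Our contribution is to show that together they prove the whole theorem.

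\section{Multivariate Kernel Score}

Let $k$ be a positive definite kernel on $\mathbb{R}^d$ with RKHS $\cH$ and feature map $\phi$. As usual, $\cH$ is taken to be separable and $\phi$ measurable.

\begin{definition}[Multivariate Kernel Score \cite{meyer2026}]
Let $\hat\mu=\frac1m\sum_{t\in\Ifit}\phi(\hat\varepsilon_t)$ and $\widehat\Sigma=\frac1{m-1}\sum_{t\in\Ifit}(\phi(\hat\varepsilon_t)-\hat\mu)^{\otimes2}$, where $v^{\otimes2}=v\otimes v$. For $\lambda>0$, the MKS is
\[
\hat e(z)=\bigl\langle\phi(z)-\hat\mu,\;(\widehat\Sigma+\lambda I)^{-1}(\phi(z)-\hat\mu)\bigr\rangle .
\]
\end{definition}

The Gram matrix formula in \cite{meyer2026} computes $\lambda\hat e$, which gives the same region. The oracle score $e$ is defined in the same way from the mean $\mu$ and covariance operator $\Sigma$ of $\phi(\varepsilon_1)$. We write $e_t=e(\varepsilon_t)$ and let $F_e$ be its distribution function.

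The assumptions are those of \cite{meyer2026}, and are stated in full in Appendix~\ref{sec:assumptions}. They say that the noise is i.i.d.\ and exogenous, that $F_e$ is $L$-Lipschitz, that the residual error in feature space is at most $DT^{-\rho}$, and that $\|\phi\|\le B$.

\begin{theorem}[Coverage Guarantee]
\label{thm:coverage}
\leavevmode
\begin{enumerate}
\item[(i)] If the folds are disjoint and $\{\hat\varepsilon_t\}_{t\in\Ical\cup\{T+1\}}$ is exchangeable given $\{\hat\varepsilon_t\}_{t\in\Ifit}$, then
\[
\PP\bigl(\covered\bigr)\ge1-\alpha .
\]
\item[(ii)] Let Assumptions~\ref{as:iid}--\ref{as:bounded} hold, let $N\ge cT$ for some $c>0$, and let $\lambda=T^{-\beta}$ with $\beta\ge0$. With probability at least $1-1/T$,
\begin{equation}
\bigl|\PP\bigl(\covered\mid X_{T+1}\bigr)-(1-\alpha)\bigr|\le C\,\kappa_T^{2/3},
\qquad
\kappa_T=T^{2\beta}\Bigl(T^{-\rho}+\sqrt{\tfrac{\log T}{T}}\Bigr),
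\label{eq:main}
\end{equation}
where $C$ depends only on $B$, $L$, $D$ and $c$. The same holds with $X_{T+1}$ replaced by any $\sigma$-field independent of $\varepsilon_{T+1}$.
\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix~\ref{proof:marginal} and part (ii) in Appendix~\ref{sec:iid}.

\paragraph{Remark.}
The deviation in \eqref{eq:main} is at most $1$, so it is also at most $\max(1,C)\,\kappa_T^{1/2}$. For fixed $\rho$,
\[
\kappa_T^{1/2}\asymp
\begin{cases}
T^{\beta-1/4}(\log T)^{1/4} & \text{if }\rho\ge1/2,\\
T^{\beta-\rho/2} & \text{if }\rho<1/2.
\end{cases}
\]
These are the two rates of \cite[Theorem~B.13]{meyer2026}, stated there with probability $1-4/T$ for $0<\beta<\min(1/4,\rho/2)$. Theorem~\ref{thm:coverage} therefore contains the original result on its whole range, uniformly in the effective rank of $\Sigma$. When $\varepsilon_{T+1}$ is independent of the training data, the calibration data and $X_{T+1}$ taken together, part (ii) allows conditioning on all of them.

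\section{Geometric and Probabilistic Structure}

\subsection{Stability of the Score}

Regularization makes the score a Lipschitz function of the centered feature and the covariance jointly.

\begin{proposition}[Score Stability]
\label{prop:score}
Let $A,A'$ be bounded positive semidefinite operators on $\cH$, and let $\|v\|,\|v'\|\le2$. Then
\[
\bigl|\langle v,(A+\lambda I)^{-1}v\rangle-\langle v',(A'+\lambda I)^{-1}v'\rangle\bigr|
\le\frac4\lambda\|v-v'\|+\frac4{\lambda^2}\|A-A'\|_{\op}.
\]
\end{proposition}

The proof is in Appendix~\ref{proof:score}. The bound is deterministic, so it applies equally to calibration points and to the test point, whether or not they were used to build the score.

\subsection{Agreement with the Oracle}

We measure scores on the probability scale, setting
\[
U_t=F_e(e_t),\qquad V_t=F_e(\hat e_t).
\]
If $F_e$ is continuous, each $U_t$ is uniform on $[0,1]$. The oracle accepts the test point when $U_{T+1}\le p$. The conformal region makes the same decision unless $U_{T+1}$ is close to $p$.

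\begin{proposition}[Oracle Agreement]
\label{prop:oracle}
Let $F_e$ be continuous and let $\Delta\ge1/n$ be a constant. Suppose that on an event $E$:
\begin{enumerate}
\item[(a)] $|V_t-U_t|\le\Delta$ for $t=T+1$ and for all but at most $n\Delta$ indices $t\in\Ical$;
\item[(b)] $\bigl|\#\{t\in\Ical:U_t\le x\}-nx\bigr|\le n\Delta$ for each $x\in\{p-3\Delta,\,p+3\Delta\}\cap[0,1]$.
\end{enumerate}
Then, on $E$, the test response is covered if $U_{T+1}<p-5\Delta$ and is not covered if $U_{T+1}>p+5\Delta$. Consequently, for every $\sigma$-field $\cG$ independent of $\varepsilon_{T+1}$,
\begin{equation}
\bigl|\PP\bigl(\covered\mid\cG\bigr)-p\bigr|\le5\Delta+\PP(E^c\mid\cG)\quad\text{almost surely.}
\label{eq:oracle}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{proof:oracle}. The two levels in (b) are fixed before the data are seen, and the random threshold $\hat q$ never enters. This is why no uniform law of large numbers is needed. The test point may also depend on the calibration data, so the proposition applies unchanged under mixing.

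\section{Conclusion}

The coverage theorem for the MKS follows from a comparison of two maxima, a count of ranks, and the concentration of two bounded sample means. This argument dispenses with the DKW, Koltchinskii--Lounici and Rio inequalities, and gives faster rates under the same hypotheses. Proposition~\ref{prop:oracle} does not involve the kernel, so it can be used for any estimated score with a stability bound. We do not claim that the rates are optimal. In particular, how the Lipschitz constant $L$ behaves as $\lambda\to0$ remains to be understood.

\appendix

\section{Derivations and Proofs}

\subsection{Proof of Theorem~\ref{thm:coverage}(i) (Marginal Coverage)}
\label{proof:marginal}

\begin{proof}
This is the usual rank argument \cite{vovk2005}. Given the fit fold, $\hat e$ is a fixed function, so the $n+1$ scores indexed by $\Ical\cup\{T+1\}$ are exchangeable. Each of the $\lceil p(n+1)\rceil$ smallest has fewer than $p(n+1)$ scores strictly below it. By symmetry, the test score has this property with probability at least $p$, and \eqref{eq:rank} gives the claim.
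\end{proof}

\subsection{Proof of Proposition~\ref{prop:score} (Score Stability)}
\label{proof:score}

\begin{proof}
Completing the square gives
\[
\langle v,(A+\lambda I)^{-1}v\rangle=\max_{\|h\|\le2/\lambda}\bigl\{2\langle h,v\rangle-\langle h,(A+\lambda I)h\rangle\bigr\},
\]
since the unconstrained maximizer $(A+\lambda I)^{-1}v$ lies in this ball. The same formula holds for $(v',A')$. The two objectives differ by $2\langle h,v-v'\rangle-\langle h,(A-A')h\rangle$. On the ball, the absolute value of this difference is at most the stated bound, and hence so is that of the difference of the maxima.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oracle} (Oracle Agreement)}
\label{proof:oracle}

\begin{proof}
Work on $E$, and call $t\in\Ical$ \emph{good} if $|V_t-U_t|\le\Delta$.

Suppose $U_{T+1}>p+5\Delta$. Then $p+3\Delta\in[0,1]$ and $V_{T+1}>p+4\Delta$. By (b), at least $n(p+2\Delta)$ indices have $U_t\le p+3\Delta$, and by (a) at least $n(p+\Delta)$ of them are good. These satisfy $V_t\le p+4\Delta<V_{T+1}$, which forces $\hat e_t<\hat e_{T+1}$ because $F_e$ is nondecreasing. Hence $R\ge np+1>p(n+1)$, and by \eqref{eq:rank} the response is not covered.

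Suppose $U_{T+1}<p-5\Delta$. Then $p-3\Delta\in[0,1]$ and $V_{T+1}<p-4\Delta$. A good index counted by $R$ has $V_t\le V_{T+1}$, and so $U_t<p-3\Delta$. By (b) there are at most $n(p-2\Delta)$ such indices. Hence $R\le n(p-2\Delta)+n\Delta<p(n+1)$, and the response is covered.

On the whole probability space we therefore have
\[
\one\{U_{T+1}<p-5\Delta\}-\one_{E^c}\;\le\;\one\{\covered\}\;\le\;\one\{U_{T+1}\le p+5\Delta\}+\one_{E^c}.
\]
Since $U_{T+1}$ is uniform and independent of $\cG$, conditional expectations give \eqref{eq:oracle}.
\end{proof}

\section{Theoretical Analysis}

It remains to verify conditions (a) and (b) of Proposition~\ref{prop:oracle}, first for i.i.d.\ noise and then under mixing. Throughout, $d_t=\|\phi(\hat\varepsilon_t)-\phi(\varepsilon_t)\|$.

\subsection{Assumptions}
\label{sec:assumptions}

\begin{assumption}[i.i.d.\ Noise and Exogeneity]
\label{as:iid}
The variables $\varepsilon_1,\dots,\varepsilon_{T+1}$ are i.i.d., $\varepsilon_{T+1}$ is independent of $X_{T+1}$, and $F_e$ is $L$-Lipschitz.
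\end{assumption}

\begin{assumption}[Estimation Quality]
\label{as:estimation}
Almost surely, $\frac1T\sum_{t=1}^Td_t^2\le\delta_T^2$ and $d_{T+1}\le\delta_T$, where $\delta_T\le DT^{-\rho}$ is a deterministic sequence and $D,\rho>0$.
\end{assumption}

\begin{assumption}[Boundedness]
\label{as:bounded}
For some $B>0$ and every $z$, $\|\phi(z)\|^2=k(z,z)\le B^2$.
\end{assumption}

\paragraph{Remark.}
The fourth assumption of \cite{meyer2026}, that $\Sigma$ is trace-class, is automatic because $\mathrm{tr}(\Sigma)\le B^2$. The function $F_e$ depends on $\lambda$, so reading \eqref{eq:main} as a rate presumes, as in \cite{meyer2026}, that one $L$ serves for all $T$. The finite-sample bounds below show the dependence on $L$ explicitly.

\subsection{Coverage Guarantee and Convergence Rate (i.i.d.)}
\label{sec:iid}

\subsubsection{Auxiliary Result}

McDiarmid's inequality \cite{mcdiarmid1989} states that if $g$ is a function of $j$ independent variables, and changing any one of them changes $g$ by at most $w$, then $\PP(g>\EE g+\xi)\le\exp(-2\xi^2/(jw^2))$ for all $\xi>0$. We need one standard consequence.

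\begin{lemma}[Concentration of a Sample Mean]
\label{lem:mean}
Let $Z_1,\dots,Z_j$ be i.i.d.\ in a separable Hilbert space with $\|Z_i\|^2\le2$, and let $u\ge1$. With probability at least $1-e^{-u}$,
\[
g:=\Bigl\|\frac1j\sum_{i=1}^jZ_i-\EE Z_1\Bigr\|\le4\sqrt{u/j}.
\]
\end{lemma}

\begin{proof}
By independence, $\EE g^2\le2/j$, so $\EE g\le\sqrt{2/j}$. Apply McDiarmid's inequality with $w=2\sqrt2/j$ and $\xi=2\sqrt{u/j}$.
\end{proof}

\subsubsection{Coverage Guarantee}

\begin{theorem}[Finite-Sample Conditional Coverage]
\label{thm:finite}
Let Assumptions~\ref{as:iid}--\ref{as:bounded} hold, and let $\lambda>0$ and $\tau\in(0,1/2]$. Set
\[
s=4\sqrt{\frac{2\log(1/\tau)}{N}},\quad
\delta=\delta_T\sqrt{\frac TN},\quad
\eta=\Bigl(\frac{4LB\delta}{\lambda}\Bigr)^{2/3},\quad
b=L\Bigl(\frac{4B}{\lambda}+\frac{16B^3}{\lambda^2}\Bigr)(Bs+\delta).
\]
For every $\sigma$-field $\cG$ independent of $\varepsilon_{T+1}$, with probability at least $1-\tau$,
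\[
\bigl|\PP\bigl(\covered\mid\cG\bigr)-(1-\alpha)\bigr|\le5(s+\eta+b)+2\tau .
\]
\end{theorem}

\begin{proof}
Replacing $(\phi,\lambda,\delta_T)$ by $(\phi/B,\lambda/B^2,\delta_T/B)$ changes neither the scores nor the bound, so we take $B=1$. Put $\Delta=s+\eta+b$. We may assume $\Delta\le1$, and we note that $\Delta\ge s\ge2/N\ge1/n$. By Assumption~\ref{as:estimation}, $d_{T+1}\le\delta$ and the root mean square of $d_t$ over either fold is at most $\delta$.

\paragraph{Two sample means.}
Apply Lemma~\ref{lem:mean} with $u=2\log(1/\tau)$ to each of the families
\[
\bigl(\phi(\varepsilon_t),\,\phi(\varepsilon_t)^{\otimes2}\bigr)_{t\in\Ifit}
\qquad\text{and}\qquad
\bigl(\one\{U_t\le p-3\Delta\},\,\one\{U_t\le p+3\Delta\}\bigr)_{t\in\Ical}.
\]
The first takes values in the direct sum of $\cH$ and the space of Hilbert--Schmidt operators, whose norm dominates the operator norm. The second takes values in $\mathbb{R}^2$. Let $E$ be the event that both sample means are within $s$ of their expectations. Then $\PP(E^c)\le2\tau^2$, and condition (b) holds on $E$. We now check (a) on $E$.

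\paragraph{Score error.}
Let $S=\EE[\phi(\varepsilon_1)^{\otimes2}]$ and $\widehat S=\frac1m\sum_{t\in\Ifit}\phi(\hat\varepsilon_t)^{\otimes2}$. The map $v\mapsto v^{\otimes2}$ is $2$-Lipschitz on the unit ball, so
\[
\|\hat\mu-\mu\|\le s+\delta,\qquad\|\widehat S-S\|_{\op}\le s+2\delta .
\]
We have $\Sigma=S-\mu^{\otimes2}$ and $\widehat\Sigma=\frac m{m-1}(\widehat S-\hat\mu^{\otimes2})$, where $0\preceq\widehat S-\hat\mu^{\otimes2}\preceq I$. Since $\frac1{m-1}\le\frac2N\le s$,
\[
\|\widehat\Sigma-\Sigma\|_{\op}\le\frac1{m-1}+(s+2\delta)+2(s+\delta)\le4(s+\delta).
\]
Proposition~\ref{prop:score}, with $v=\phi(\varepsilon_t)-\mu$ and $v'=\phi(\hat\varepsilon_t)-\hat\mu$, now gives for every $t\le T+1$
\begin{equation}
|V_t-U_t|\le L|\hat e_t-e_t|\le\frac{4L}\lambda(d_t+s+\delta)+\frac{16L}{\lambda^2}(s+\delta)=\frac{4Ld_t}\lambda+b .
\label{eq:error}
\end{equation}

\paragraph{Counting large errors.}
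The mean square of $4Ld_t/\lambda$ over $\Ical$ is at most $\eta^3$, so at most $n\eta$ of these numbers exceed $\eta$. At the test point, $4Ld_{T+1}/\lambda\le\eta^{3/2}\le\eta$. Together with \eqref{eq:error}, this gives (a).

\paragraph{Combining.}
By Markov's inequality, $\PP(E^c\mid\cG)\le2\tau$ with probability at least $1-\tau$. The theorem follows from \eqref{eq:oracle}.
\end{proof}

\subsubsection{Convergence Rate}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}(ii)]
Take $\tau=1/T$ in Theorem~\ref{thm:finite}; the choice $\cG=\sigma(X_{T+1})$ is allowed by Assumption~\ref{as:iid}. Since $N\ge cT$ and $\lambda=T^{-\beta}\le1$, each of $s$, $b$, $\eta^{3/2}$ and $\tau$ is at most $\kappa_T$ times a constant depending only on $B,L,D,c$. This proves \eqref{eq:main} when $\kappa_T\le1$. When $\kappa_T>1$, it holds with $C=1$.
\end{proof}

\paragraph{Remark.}
Suppose the pairs $(\hat\varepsilon_t,\varepsilon_t)$ are identically distributed, as for i.i.d.\ data with $\hat f$ trained on an independent sample. The bound $d_{T+1}\le\delta_T$ then holds almost surely for every $d_t$, and no index has to be set aside. We may replace $\eta$ by $4LB\delta/\lambda$, and the bound becomes $C\kappa_T$, the square of the rate in \cite{meyer2026}.

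\subsection{Coverage under \texorpdfstring{$\alpha$}{alpha}-Mixing Dependence}
\label{sec:mixing}

For $j\ge0$, let $\alpha_j$ be the supremum of $|\PP(A\cap A')-\PP(A)\PP(A')|$ over all $t$, all $A\in\sigma(\varepsilon_i:i\le t)$ and all $A'\in\sigma(\varepsilon_i:i\ge t+j)$. We use the setting of \cite[Appendix~B.3]{meyer2026}.

\begin{assumption}[Stationary Mixing with Known Moments]
\label{as:mixing}
The sequence $\{\varepsilon_t\}$ is stationary with $\sum_{j\ge0}\alpha_j\le M$, and $F_e$ is $L$-Lipschitz. The score is built with $\hat\mu=\mu$ and $\widehat\Sigma=\Sigma$, and $\Ical=\{1,\dots,T\}$.
\end{assumption}

\begin{theorem}[Marginal Coverage under $\alpha$-Mixing]
\label{thm:mixing}
Under Assumptions~\ref{as:estimation}, \ref{as:bounded} and~\ref{as:mixing}, for $T\ge2$, $\lambda>0$ and $\zeta=4B\delta_T/\lambda$,
\[
\bigl|\PP\bigl(\covered\bigr)-(1-\alpha)\bigr|\le9(M/T)^{1/3}+5(L\zeta)^{2/3}.
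\]
\end{theorem}

\begin{proof}
Rescale to $B=1$, and put $\eta=(L\zeta)^{2/3}$ and $\Delta=(M/T)^{1/3}+\eta$. We may assume $\Delta\le1$. Taking $A=A'=\{U_1\le1/2\}$ shows $M\ge\alpha_0\ge1/4$, so $\Delta\ge1/T$.

Proposition~\ref{prop:score} gives $|V_t-U_t|\le4Ld_t/\lambda$, and counting large errors as above shows that (a) holds almost surely. For fixed $x$, the indicators of $\{U_t\le x\}$ and $\{U_{t'}\le x\}$ have covariance at most $\alpha_{|t-t'|}$, so $\#\{t\le T:U_t\le x\}$ has variance at most $2MT$. By Chebyshev's inequality at the two levels, (b) fails with probability at most $4M/(T\Delta^2)\le4(M/T)^{1/3}$. Apply \eqref{eq:oracle} with the trivial $\sigma$-field.
\end{proof}

\paragraph{Remark.}
The bound of \cite[Theorem~B.19]{meyer2026} is
\[
16(M/2)^{1/3}(\log T)^{2/3}\,T^{-1/3}+4(L+1)(\sqrt\zeta+\zeta).
\]
It exceeds $1$ if $L\zeta>1$. Otherwise it dominates ours term by term, since $16\cdot2^{-1/3}(\log2)^{2/3}>9$ and $4(L+1)\sqrt\zeta\ge8\sqrt{L\zeta}\ge5(L\zeta)^{2/3}$. For $\lambda=T^{-\beta}$ with $\beta<\rho$, Theorem~\ref{thm:mixing} gives the rate $O(T^{-1/3}+T^{2(\beta-\rho)/3})$, which implies both cases of \cite[Theorem~B.20]{meyer2026}.

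\end{document}
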